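\documentclass[journal,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Differentially Private Distributed Zeroth-Order Optimization Beyond Two Points: Sampling Geometry, Minimax Rates, and the Price of Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A zeroth-order method sees only a few values of each loss, which suggests that it can be private at no cost in accuracy. We determine when this is true by finding the minimax rate, up to logarithmic factors, for convex $\ell_p$-Lipschitz losses with $2\le p\le\infty$, for every fixed number $m$ of values per loss and every local privacy level. Outside the Euclidean case, a third value improves the rate by a power of the dimension $d$. On the cube, with $p=\infty$ and no privacy, the minimax regret is $\widetilde\Theta(d^{1/2+1/(2\Phi_m)}\sqrt T)$. Here $\Phi_m=m-1$ if the points are chosen together, and $\Phi_m$ is the $m$th Fibonacci number if they are chosen one after another. Thus two values give $d\sqrt T$, three give $d^{3/4}\sqrt T$, and $O(\log\log d)$ sequential values match exact gradients. A constant privacy level is free if and only if $m=2$ or $p=2$. In all other cases, every rate-optimal method has $\epsilon=\Omega(\log d)$, whatever its sampling law and even if its directions are secret, and we find the sharp constant.
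\end{abstract}

\section{Introduction}

In distributed zeroth-order optimization, agents minimize a sum of losses that they can only evaluate. The standard tool is the two-point gradient estimator \cite{adx,djww,shamir}, which has also been analyzed in non-Euclidean norms \cite{akhavan,janz}. In Euclidean geometry, two values per loss multiply the first-order sample complexity by $d$, and $m\le d$ values multiply it by about $d/m$ \cite{djww}. A third value therefore gains only a constant there.

Since an estimator reveals so little about a loss, it is natural to hope that it protects the loss. Gratton et al.\ \cite{gratton} argued this through a Gaussian approximation, while Gupta et al.\ \cite{gupta} showed that standard estimators are not differentially private in the worst case. Wang and Tang \cite{wt} identified the law of the random direction as the deciding feature. A ball-uniform direction has a random radius, which conceals the size of the single directional derivative that is measured. This gives $(\epsilon,\delta)$-privacy for the limiting two-point estimator, between losses with relatively close gradients, and the two-point method keeps the usual convergence rates. Alternatively, one can randomize the measured scalar explicitly \cite{dpzero}.

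These works study particular estimators. The question behind them concerns all methods: \emph{how much privacy is compatible with the best accuracy that function values allow?} Answering it requires the optimal rate both with and without privacy. We obtain both, and the nonprivate rate already behaves very differently from the Euclidean one. Our contributions are as follows.
\begin{itemize}
\item We construct an $m$-point estimator from sparse directions that encode random labels of the coordinates. It has negligible bias, uses actual finite differences of nonsmooth losses, and is $(\epsilon,0)$-private under arbitrary replacement of a loss. Its second moment is $\widetilde O(V)$, with $V$ given in \eqref{eq:V}. It yields a distributed algorithm on any connected graph.
\item We prove a matching lower bound for all locally private $m$-point methods, with parallel or sequential queries. The two constraints interact: the rate can be polynomially worse than under either one alone.
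\item We determine the smallest $\epsilon$ at which the nonprivate rate is attainable. This limits the intrinsic local privacy of every rate-optimal estimator.
\end{itemize}

Some boundary cases are known: the nonprivate Euclidean rate and two-point upper bounds \cite{djww,shamir}, and the factor $d/\epsilon^2$ for private gradient oracles with $\epsilon\le1$ \cite{djw,acmt}. Our estimator borrows from sketching. Subsampling at each magnitude comes from \cite{iw}. Locating a coordinate by a ratio of measurements, and then restricting to it, comes from Indyk, Price, and Woodruff \cite{ipw}, whose $\log\log d$ bound for sparse recovery is optimal \cite{pw}. Samplers \cite{mw,jw} draw a coordinate of a vector using polylogarithmically many measurements, which already suggests that this many suffice for $p=\infty$. Sparse recovery has been used in zeroth-order optimization under sparsity or compressibility assumptions \cite{wdbs,zoro,grace}. To our knowledge, the exponents for each fixed $m\ge3$ and $p>2$, the separation between two and three values, and the joint trade-off with privacy are new.

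\paragraph*{Notation}
We write $[d]=\{1,\dots,d\}$, $e_1$ for the first basis vector, and $w\circ u$ for the entrywise product. The total variation norm of a measure is $|\mu|$, and $\delta_v$ is the point mass at $v$. The letters $c,C$ denote positive absolute constants. The symbols $\lesssim$, $\widetilde O$, and $\widetilde\Theta$ hide a factor $C_m(\ln(dn))^{C_m}$, where $n$ is the number of losses and $C_m$ depends only on $m$.

\section{Problem Formulation and Preliminaries}

\subsection{Problem Formulation}

There are $N$ agents on a connected undirected graph, and neighbors exchange one vector per round. Let $D$ be the larger of $1$ and twice the diameter. Fix $d\ge3$, $p\in[2,\infty]$, and $q\in[1,2]$ with $1/p+1/q=1$.

\begin{assumption}\label{as}
The domain $\X$ is closed and convex, contains $[-R/\sqrt d,R/\sqrt d]^d$, and lies in $\{\norm x_2\le R\}$. Every loss belongs to the class $\mathcal L_p$ of convex $f:\R^d\to\R$ with $|f(x)-f(x')|\le\norm{x-x'}_p$.
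\end{assumption}

Examples of domains are the Euclidean ball of radius $R$, and the unit $\ell_p$ ball with $R=d^{1/2-1/p}$. Gradients satisfy $\norm g_2\le\norm g_q\le1$, and need not be sparse.

\subsubsection{Online Setting}
Losses $f_{i,t}$, for $i\in[N]$ and $t\in[T]$, are fixed in advance, and $n=NT$. In round $t$, agent $i$ decides on $x_i(t)\in\X$ and then queries $f_{i,t}$. The regret of agent $j$ is
\[
\mathcal R_T(j)=\sum_{i,t}f_{i,t}(x_j(t))-\min_{x\in\X}\sum_{i,t}f_{i,t}(x).
\]

\subsubsection{Stochastic Setting}
Here the $n$ losses are i.i.d.\ with mean $F$, and the error of an output $\hat x\in\X$ is $\E F(\hat x)-\min_\X F$. The average of an agent's decisions has error at most $\E\mathcal R_T(j)/n$.

\subsection{Preliminaries on Zeroth-Order Queries}

Each loss can be evaluated at $m\ge2$ points of $\R^d$. We put $k=m-1$ throughout. In the \emph{parallel} model the points are chosen before any value of that loss is seen. In the \emph{sequential} model each point may depend on the preceding values. Define
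\begin{equation}\label{eq:Phi}
\begin{aligned}
&\text{parallel:}&&\Phi_i=1+(i-2)/q\quad(i\ge2),\\
&\text{sequential:}&&\Phi_1=\Phi_2=1,\quad \Phi_{i+1}=\Phi_i+\Phi_{i-1}/q\quad(i\ge2).
\end{aligned}
\end{equation}
Every statement below holds in both models, with the corresponding $\Phi$.

\subsection{Preliminaries on Differential Privacy}

\begin{definition}\label{def:ldp}
A method is \emph{$(\epsilon,\delta)$-locally private} if each loss affects decisions, messages, and queries to other losses only through one release $Z$, with the following property. Given the public coins and the earlier releases, $Z$ is computed from $m$ values of the loss and fresh secret coins, and
\[
\Prob_f(Z\in\mathcal S)\le e^\epsilon\,\Prob_{f'}(Z\in\mathcal S)+\delta
\]
for all $f,f'\in\mathcal L_p$ and all measurable $\mathcal S$.
\end{definition}

The query points may depend on the secret coins, so privacy that comes from hidden directions is included. The online analysis in \cite{wt} has this form, with the gradient estimate as the release, except that it restricts the pair $f,f'$. For $\epsilon=\infty$ the inequality is dropped, and the definition covers every $m$-point method.

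The rates are governed by
\begin{equation}\label{eq:V}
V=\frac{\max\{d^{2/p},\ d\,\Lambda^{1/\Phi_m-1}\}}{\min\{1,\epsilon^2\}},
\qquad \Lambda=\min\{d,e^\epsilon\}.
\end{equation}
Without privacy, $V=\max\{d^{2/p},d^{1/\Phi_m}\}$.

\section{Multi-Point Zeroth-Order Distributed Algorithm}

\subsection{Design of the Random Directions}

Suppose that a sparse random set of coordinates contains one large gradient entry $g_j$. One measurement $g_ju_j$ says little about $j$, because the size of $g_j$ is unknown. A second measurement $g_ju_j'$ removes this ambiguity. The ratio $u_j'/u_j$ does not involve $g_j$, and it can encode a digit of a label of $j$.

Each further measurement reads one more digit, and the other selected coordinates limit its precision. Sequential queries can discard the coordinates whose earlier digits are wrong. However, the denominator of the ratio for digit $i$ was measured before digit $i-1$ was known. This delay produces the two-step recursion in \eqref{eq:Phi}.

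Interference between coordinates also creates bias, and no query is left to correct it. We remove the bias by extrapolating the sampling rate to zero, with an orthogonal-polynomial kernel of the kind used for smooth objectives in \cite{bp}. Fix an integer $r\ge1$. Let $P_0,P_1,\dots$ be the orthonormal polynomials for the weight $x$ on $[0,1]$. These are shifted Jacobi polynomials, with $P_i(0)^2=2(i+1)^3$. The kernel $K(x)=x\sum_{i<r}P_i(0)P_i(x)$ satisfies
\begin{equation}\label{eq:kernel}
\int_0^1KQ=Q(0)\ \text{ if }\deg Q<r,\qquad
\int_0^1\frac{K(x)^2}{x}\ud x\le2r^4,\qquad \int_0^1|K|\le r^2.
\end{equation}
The first two properties follow from orthonormality, and the third from Cauchy--Schwarz.

Given a loss $f$, a point $x$, and $\beta>0$, the estimator $G$ is formed as follows.
\begin{enumerate}
\item \emph{Scale and sampling rate.} Draw $\tau\in[e^{-r},1]$ with density $1/(r\tau)$. Set
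\[
s=\min\{d,\tau^{-q}\},\qquad B=\min\{d/s,e^\epsilon\},\qquad
\lambda_0=\frac{\tau^q}{2000\,r^2k^4B^{1/\Phi_m}},
\]
and draw $\lambda$ uniformly from $(0,\lambda_0)$.

\item \emph{Labels.} Put $\ell_0=0$, and for $i\in[k]$ put
\[
\ell_i=\Bigl\lfloor\frac{\Phi_{i+1}-1}{\Phi_m}\log_2B\Bigr\rfloor,\qquad M_i=2^{\ell_i-\ell_{i-1}}.
\]
A \emph{word} is $a=(a_2,\dots,a_k)$ with $a_i\in\{0,\dots,M_i-1\}$. There are $M=2^{\ell_k}$ words, and $\frac12B^{1-1/\Phi_m}\le M\le B$. Write $t_i(a)=1+a_i/(kM_i)$. Each coordinate $j$ independently receives a uniform word $a^j$ and an independent $\chi_j\in\{0,\pm1\}$, where each of $\pm1$ has probability $\lambda/2$.

\item \emph{Directions.} For a word $a$ and $i\in[k]$, define $u_i(a)\in\R^d$ by
\[
u_i(a)_j=\chi_j\,I_i(a^j,a)\prod_{l=2}^it_l(a^j).
\]
In the parallel model $I_i\equiv1$. In the sequential model, $I_i(a',a)$ is the indicator that $a'_l=a_l$ for $2\le l<i$. With $\tilde x\sim\mathcal N(x,\beta^2I_d)$ and $\beta'=\beta e^{-2r}/(k^2d^3)$, let
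\[
y_i(a)=\bigl[f(\tilde x+\beta'u_i(a))-f(\tilde x)\bigr]/\beta'.
\]
The use of two smoothing radii follows \cite{djww}.

\item \emph{Decoding.} Let $\nu$ be the uniform law on $[-\frac1{8r},\frac1{8r}]^k$, and draw $\xi\sim\nu^{*2r}$, so that $\norm\xi_\infty\le1/4$. Define $\rho(a)\in\R^k$ by
\[
\rho_1(a)=y_1,\qquad \rho_i(a)=kM_i\bigl[y_i(a)-t_i(a)y_{i-1}(a)\bigr]\quad(i\ge2).
\]
A word is \emph{consistent} if $|\rho_i(a)/\tau+\xi_i|<1/2$ for all $i\ge2$. It \emph{passes with sign $\pm$} if in addition $\pm(y_1/\tau+\xi_1)\in[3,4]$. The outcome is the passing word with its sign, or $\emptyset$ if there is none.

\item \emph{Release.} Put $\omega=(2M+1)/(e^\epsilon-1)$. With probability $1/(1+\omega)$ keep the outcome. Otherwise replace it by a uniform choice among the $2M+1$ possible outcomes. If the result is $\emptyset$, set $G=0$. If it is $(a,\pm)$, set
\[
G_j=\pm\frac{(1+\omega)\,r\tau K(\lambda/\lambda_0)}{c_*\lambda}\,\chi_j\one\{a^j=a\},
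\qquad c_*=\E\Bigl[\frac1{3-\xi_1}-\frac1{4-\xi_1}\Bigr]\ge\frac1{14}.
\]
\end{enumerate}
Step 5 is randomized response on a hashed label, as in \cite{olh}. It is an explicit privacy step, and the replacement never occurs when $\epsilon=\infty$.

\begin{lemma}\label{lem:decode}
If $|y_1|\ge2\tau$, at most one word is consistent. The outcome is therefore well defined, and it can be computed from $m$ values of $f$.
\end{lemma}
\begin{proof}
The number $y_i(a)$ depends on $a$ only through $a_2,\dots,a_{i-1}$. Suppose that these digits satisfy their consistency conditions. Then $|y_l|\ge|y_{l-1}|-3\tau/(4k)$ for $2\le l<i$, so $|y_{i-1}|>\tau$. Changing $a_i$ by one changes $\rho_i$ by $|y_{i-1}|$, so at most one $a_i$ satisfies the next condition. Passing requires $|y_1|\ge2\tau$. Hence the digits can be found in order, using $f(\tilde x)$ and one value for each $i\in[k]$. In the parallel model the directions do not depend on $a$.
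\end{proof}

The next lemma is proved in Appendix~\ref{app:moments}. Let $f^\beta(x)=\E f(\tilde x)$.

\begin{lemma}\label{lem:moments}
For all $f\in\mathcal L_p$, $x\in\R^d$, $m\ge2$, and $\epsilon\in(0,\infty]$,
\[
\norm{\E G-\nabla f^\beta(x)}_\infty\le Ce^{-r},\qquad \E\norm G_2^2\le Ck^4r^8V.
\]
\end{lemma}

\subsection{The Algorithm}

\noindent\textbf{Algorithm 1.} Divide the rounds into blocks $h=0,1,\dots$ of length $D$, and set $x^{(0)}=x^{(1)}=0$.
\begin{enumerate}
\item In each round of block $h$, every agent decides on $x^{(h)}$ and forms an independent estimate $G$ of its current loss at $x^{(h)}$.
\item During block $h+1$, the sum $\Sigma^{(h)}$ of all these estimates is collected and broadcast along a breadth-first spanning tree.
\item Every agent sets $x^{(h+2)}$ to the Euclidean projection of $x^{(h)}-\eta\Sigma^{(h)}$ onto $\X$.
\end{enumerate}
Interleaving two sequences to absorb a delay is a standard device \cite{wo}.

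\section{Regret and Convergence Guarantees}

\begin{theorem}\label{thm:upper}
Under Assumption~\ref{as}, run Algorithm 1 with $r=\lceil\ln(dn)\rceil$, $\beta=R/(dn)$, and $\eta=R/\sqrt{n(k^4r^8V+ND)}$. Then every agent $j$ satisfies
\[
\E\mathcal R_T(j)\le CR\Bigl(k^2r^4\sqrt{VNT}+N\sqrt{DT}\Bigr).
\]
In the stochastic setting, the average decision has error at most $1/n$ times this bound.
\end{theorem}
\begin{proof}
Let $x^\star$ be the comparator. Projection is nonexpansive, so telescoping over the even and the odd blocks gives
\[
\sum_h\inner{\Sigma^{(h)}}{x^{(h)}-x^\star}\le\frac{R^2}\eta+\frac\eta2\sum_h\norm{\Sigma^{(h)}}_2^2.
\]
Block $h$ contains $n_h\le ND$ estimates. Given the past, they are independent, and their means have norm at most $C$ by Lemma~\ref{lem:moments}. Thus $\E\norm{\Sigma^{(h)}}_2^2\le Cn_h(k^4r^8V+ND)$.

The function $f^\beta$ is convex and satisfies $f\le f^\beta\le f+\beta\sqrt d$. Hence, for $x\in\X$,
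\[
f(x)-f(x^\star)\le\inner{\E G}{x-x^\star}+CR\sqrt d\,e^{-r}+\beta\sqrt d.
\]
The last two terms sum to at most $CR$ over all losses. Substituting $\eta$ proves the bound.
\end{proof}

The term $N\sqrt{DT}$ is present even if Algorithm 1 uses exact gradients. The constant $C$ is absolute, so $m$ may grow with $d$.

\begin{corollary}\label{cor:few}
Let $p=\infty$ and $\epsilon\ge\ln d$. With $\lceil\ln d\rceil+1$ parallel values, or $O(\log\log d)$ sequential values, the regret is at most $CR\,(r^6\sqrt{NT}+N\sqrt{DT})$.
\end{corollary}
\begin{proof}
These choices give $\Phi_m\ge\ln d$ and $k\le Cr$. Hence $V\le e$.
\end{proof}

\section{Differential Privacy Guarantees and Limits}

\subsection{Privacy of the Algorithm}

\begin{theorem}\label{thm:privacy}
Algorithm 1 is $(\epsilon,0)$-locally private. Its full record of messages and decisions is $(\epsilon,0)$-differentially private under arbitrary replacement of one loss $f_{i,t}$, for all $N$ and $T$.
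\end{theorem}
\begin{proof}
Condition on $\tau,\lambda,(a^j),(\chi_j)$, whose law does not depend on the loss. Each result of Step 5 has probability between $\frac{\omega}{(1+\omega)(2M+1)}$ and this number plus $\frac1{1+\omega}$. The ratio of the two bounds is $1+(2M+1)/\omega=e^\epsilon$. The estimate $G$ is a function of the result and the conditioned variables, so it is a private release. If one loss is replaced, every other release has the same conditional law given its predecessors. All messages and decisions are functions of the releases.
\end{proof}

\subsection{Single-Round Information}

The lower bound hides one informative coordinate among others of all magnitudes. For $j\in[d]$, let $\mathsf P_j$ be the law of $Y=w\circ z$. Here $z\sim\mathcal N(0,I_d)$, $w_j=1$, and the numbers $w_l^{-q}$ for $l\ne j$ are uniform on $[d]$. All these variables are independent.

\begin{lemma}\label{lem:info}
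Let $d\ge m$ and $\Lambda\in[1,d]$. Suppose that a randomized procedure makes $k$ exact linear measurements of $Y$, in parallel or sequentially, and let $O_j$ be the law of its output under $\mathsf P_j$. There are nonnegative measures $\mu,H_1,\dots,H_d$ such that
\[
O_j\le\mu+H_j\ \text{ for all }j,\qquad |\mu|\lesssim\Lambda^{1-1/\Phi_m},\qquad \frac1d\sum_j|H_j|\lesssim\Lambda^{-1/\Phi_m}.
\]
\end{lemma}

In words, outside an event of probability about $\Lambda^{-1/\Phi_m}$, the measurements distinguish at most about $\Lambda^{1-1/\Phi_m}$ alternatives. Privacy will limit what can be revealed on the exceptional event. The proof is in Appendix~\ref{app:info}.

\subsection{Minimax Rates and the Price of Privacy}

\begin{theorem}\label{thm:lower}
Let Assumption~\ref{as} hold, with $d\ge m$, $\epsilon\in(0,\infty]$, $\delta\le\min\{1,\epsilon^2\}/d$, and $n\ge dV$. For every $(\epsilon,\delta)$-locally private $m$-point method there is a distribution on $\mathcal L_p$ under which
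\[
\E F(\hat x)-\min_\X F\gtrsim R\sqrt{V/n}.
\]
Consequently, the worst-case expected regret of each agent is $\gtrsim R\sqrt{VNT}$.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Theorems \ref{thm:upper}--\ref{thm:lower} together give the main result.

\begin{corollary}\label{cor:minimax}
Under the conditions of Theorem~\ref{thm:lower}, suppose that $ND\le V$, which always holds for one agent. Then the minimax regret is $\widetilde\Theta(R\sqrt{VNT})$ and the minimax error is $\widetilde\Theta(R\sqrt{V/n})$.
\end{corollary}

For one agent, $p=\infty$, and $\X=[-1,1]^d$, the regret is $\widetilde\Theta(d^\alpha\sqrt T)$ with the following exponents $\alpha$.
\begin{center}
\begin{tabular}{l|cccccc}
values per loss $m$&2&3&4&5&6&7\\\hline
parallel, $\epsilon\ge\ln d$&1&3/4&2/3&5/8&3/5&7/12\\
sequential, $\epsilon\ge\ln d$&1&3/4&2/3&3/5&9/16&7/13\\
either model, $\epsilon=1$&1&1&1&1&1&1
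\end{tabular}
\end{center}
On this domain, $T\ge dV$ is exactly the range in which $R\sqrt{VT}$ is at most the trivial regret $T$. On the unit $\ell_p$ ball, three nonprivate values retain the Euclidean rate $\sqrt{dT}$ exactly when $p\le2+\sqrt2$.

To see the two constraints interact, take $p=\infty$, $m=3$, and $e^\epsilon=\sqrt d$. Then $V=d^{3/4}$. Removing privacy, or allowing $\ln d$ values, reduces $V$ to order $\sqrt d$.

\begin{corollary}\label{cor:free}
Fix $m$ and $p$. Let $N=1$ and $d\to\infty$ with $d^2\le n\le d^{O(1)}$. Call a method rate-optimal if its worst-case error is within a factor $d^{o(1)}$ of the nonprivate $m$-point minimax error.
\begin{enumerate}
\item If $m=2$ or $p=2$, some $(1,0)$-locally private method is rate-optimal.
\item If $m\ge3$ and $p>2$, every rate-optimal $(\epsilon,1/d)$-locally private method has
\[
\epsilon\ge(\vartheta-o(1))\ln d,\qquad \vartheta=\min\Bigl\{1,\frac{1-2/p}{1-1/\Phi_m}\Bigr\}>0.
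\]
Algorithm 1 is rate-optimal at $\epsilon=\vartheta\ln d$.
\end{enumerate}
\end{corollary}
\begin{proof}
In the first case $V=d$ for all $\epsilon\ge1$. In the second, the nonprivate value of $V$ is $d^{1-\vartheta(1-1/\Phi_m)}$. Compare it with \eqref{eq:V} at privacy level $\max\{1,\epsilon\}$, where $V\le d$, and apply Corollary~\ref{cor:minimax}.
\end{proof}

\section{Conclusion}

We have determined how the number of function values, the norm, and the local privacy level jointly control zeroth-order convex optimization. Strong privacy is compatible with optimal accuracy for two-point feedback and for Euclidean losses. For $p>2$, a third value brings a polynomial gain, and strong local privacy removes all of that gain.

The results identify exponents. The logarithmic factors are large, and we make no claim of practical efficiency. The lower bound concerns Definition~\ref{def:ldp}. Its dependence on $\epsilon$ is not asserted for restricted adjacency, or for agents that combine several unreleased losses before communicating. The rates for $n<dV$ on general domains are also left open.

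\appendices
\section{Proof of Lemma~\ref{lem:moments}}\label{app:moments}

Almost surely $g=\nabla f(\tilde x)$ exists. It satisfies $\norm g_q\le1$ and $\E g=\nabla f^\beta(x)$. In Steps I--III we condition on $\tilde x$ and replace $y_i(a)$ by $\inner g{u_i(a)}$. Lemma~\ref{lem:decode} applies equally to these numbers. Step IV restores the finite differences.

\smallskip\noindent\textbf{Step I: Interference.}
We have $\rho(a)=\sum_lg_l\chi_l\theta(a^l,a)$, where $\theta_1=1$ and, for $i\ge2$,
\[
\theta_i(a',a)=kM_i\bigl[I_i(a',a)t_i(a')-I_{i-1}(a',a)t_i(a)\bigr]\prod_{l=2}^{i-1}t_l(a').
\]
In particular, $\theta(a,a)=e_1$ and $|\theta_i|\le ekM_i$.

Put $b=(\log_2B)/\Phi_m$. For $i\ge2$ we have $q\log_2M_i\le q(\Phi_{i+1}-\Phi_i)b+2$. In the parallel model the right side is $b+2$. In the sequential model it is $\Phi_{i-1}b+2\le\ell_{i-2}+b+3$. In that model $\theta_i$ also vanishes unless $I_{i-1}(a',a)=1$, which has probability $2^{-\ell_{i-2}}$ for uniform $a'$. In both models, therefore,
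\begin{equation}\label{eq:theta}
\E_{a'}\norm{\theta(a',a)}_1^q\le k\sum_i\E_{a'}|\theta_i|^q\le 8e^2k^42^b\le60k^4B^{1/\Phi_m}.
\end{equation}

Fix $\tau$ and $a$. Let $\mu_l$ be the law of $\pm g_l\theta(a^l,a)/\tau$, with a fair sign, minus $\delta_0$. For $v\in\R^k$,
\[
\tfrac12(\delta_v+\delta_{-v})-\delta_0=-\tfrac12(\delta_v-\delta_0)*(\delta_{-v}-\delta_0),
\qquad |(\delta_v-\delta_0)*\nu|\le2\min\{1,4r\norm v_1\}.
\]
Since $\min\{1,t\}^2\le t^q$, these relations and \eqref{eq:theta} give
\begin{equation}\label{eq:mu}
\sum_l|\mu_l*\nu*\nu|\le32r^2\cdot60k^4B^{1/\Phi_m}\tau^{-q}\norm g_q^q\le1/\lambda_0.
\end{equation}

\smallskip\noindent\textbf{Step II: Bias.}
Let $A=[3,4]\times(-\frac12,\frac12)^{k-1}$ and $\Psi=\one_A-\one_{-A}$. Fix $j$ and condition on $\tau$, $\lambda$, and $a^j=a$. Then $\rho(a)/\tau+\xi=\chi_jg_je_1/\tau+W$, where $W$ is symmetric and independent of $\chi_j$. The law of $W$ is the convolution of $\nu^{*2r}$ with the probability measures $\delta_0+\lambda\mu_l$, $l\ne j$.

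The uniform replacement in Step 5 contributes zero to the mean, and $\Psi$ is odd. Hence
\[
\E[G_j\mid\tau,\lambda,a^j=a]=\frac{r\tau}{c_*}K(\lambda/\lambda_0)\,\psi(\lambda),
\qquad \psi(\lambda)=\E\Psi(g_je_1/\tau+W).
\]
Differentiate the law of $W$ a total of $r$ times in $\lambda$. The result is a sum over ordered tuples of distinct indices $l_1,\dots,l_r$. Each term is $\nu^{*2r}*\mu_{l_1}*\dots*\mu_{l_r}$ convolved with a probability measure. Assigning two factors $\nu$ to each $\mu_{l_i}$ and using \eqref{eq:mu} gives $|\psi^{(r)}|\le\lambda_0^{-r}$ on $[0,\lambda_0]$. By Taylor's theorem and \eqref{eq:kernel},
\[
\Bigl|\int_0^1K(x)\psi(\lambda_0x)\ud x-\psi(0)\Bigr|\le\frac{r^2}{r!}.
\]

At $\lambda=0$ we have $W=\xi$. Thus $\psi(0)=h(g_j/\tau)$, where
\[
h(t)=\Prob(t+\xi_1\in[3,4])-\Prob(t+\xi_1\in[-4,-3]).
\]
This function is odd and vanishes on $[-1,1]$. Fubini's theorem gives $\int_0^1h(g_j/\tau)\ud\tau=c_*g_j$. Averaging over $\tau$, whose range omits $(0,e^{-r})$, we obtain
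\[
|\E G_j-g_j|\le14\,(r^2/r!+e^{-r})\le Ce^{-r}.
\]

\smallskip\noindent\textbf{Step III: Second moment.}
Let $\pi_j$ be the probability that $a^j$ passes, given $\tau$, $\lambda$, and $\chi_j\ne0$. At most $4s$ coordinates have $|g_j|>\tau/2$, and for these we use $\pi_j\le1$.

For any other $j$, let $y_i^-(a)$ be the measurements of $g$ with its $j$th entry set to zero. Suppose that $a^j$ passes. Because $\theta(a^j,a^j)=e_1$, the word $a^j$ is also consistent for $y^-$, and $|y_1^-|\ge2\tau$. By Lemma~\ref{lem:decode}, it is the only such word. The family $y^-$ and the vector $\xi$ are independent of $a^j$. Therefore
\[
\pi_j\le\frac{\Prob(|y_1^-|\ge2\tau)}M\le\frac\lambda M\sum_l\min\Bigl\{1,\frac{g_l^2}{\tau^2}\Bigr\}\le\frac{\lambda_0}{M\tau^q}.
\]
The middle step uses a union bound for the entries with $|g_l|>\tau$ and Chebyshev's inequality for the rest.

Given $\chi_j\ne0$, Step 5 returns the word $a^j$ with probability $[\pi_j+2/(e^\epsilon-1)]/(1+\omega)$. Since $\Prob(\chi_j\ne0\mid\lambda)=\lambda$, \eqref{eq:kernel} yields
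\begin{equation}\label{eq:second}
\E[\norm G_2^2\mid\tau]\le\frac{C(1+\omega)r^6\tau^2}{\lambda_0}\Bigl(4s+\frac{d\lambda_0}{M\tau^q}+\frac{2d}{e^\epsilon-1}\Bigr).
\end{equation}
Write $\bar\epsilon=\min\{1,\epsilon\}$ and $\gamma=1-1/\Phi_m$. We have
\[
1+\omega\le7/\bar\epsilon,\qquad s\le d/B,\qquad \frac1{e^\epsilon-1}\le\frac2{\bar\epsilon B},\qquad M\ge B^\gamma/2.
\]
So \eqref{eq:second} is at most $Ck^4r^8\bar\epsilon^{-2}\tau^{2-q}dB^{-\gamma}$. Finally, $\tau\le s^{-1/q}\le1$ gives
\[
\tau^{2-q}dB^{-\gamma}\le\max\{de^{-\gamma\epsilon},\ d^{1-\gamma}s^{\gamma+1-2/q}\}
\le\max\{de^{-\gamma\epsilon},\ d^{1-\gamma},\ d^{2/p}\}=\bar\epsilon^2V,
\]
because a power of $s\in[1,d]$ is largest at an endpoint.

\smallskip\noindent\textbf{Step IV: Finite differences.}
For a fixed direction $u$, convexity shows that
\[
[f(\tilde x+\beta'u)-f(\tilde x)]/\beta'-\inner gu\ge0.
\]
The function $f$ is $1$-Lipschitz in $\ell_2$, so the Hessian of $f^\beta$ has norm at most $1/\beta$. The mean of this error over $\tilde x$ is therefore at most $\beta'\norm u_2^2/(2\beta)$. The directions $u_i(a^j)$ are independent of $(\tilde x,\xi)$ and have entries bounded by $e$, so for each of them the mean is at most $4d\beta'/\beta$.

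As $M_i\le d$, the expected $\ell_1$ change in $\rho(a^j)$ is at most $12k^2d^2\beta'/\beta=12e^{-2r}/d$. Shifting the law of $\xi$ by $v$ changes it by at most $8r\norm v_1$ in total variation norm. After averaging over $\tilde x$, both $\psi(\lambda)$ and $\pi_j$ thus change by at most $96re^{-2r}/(d\tau)$. This adds at most $Cr^4e^{-2r}\le Ce^{-r}$ to the bias, and at most $96re^{-r}\le Cs$ to the bracket in \eqref{eq:second}. \hfill$\square$

\section{Proof of Lemma~\ref{lem:info}}\label{app:info}

Fix the coins of the procedure. It suffices to prove the claim for the vector $y=(y_1,\dots,y_k)$ of measurements $y_i=\inner{u_i}Y$, with bounds that do not depend on the coins. We can then apply the output map and integrate over the coins.

\smallskip\noindent\textbf{Step I: Normalization.}
Let $\norm u_*=d^{-1/q}\norm u_q$. A direction in the span of its predecessors gives no information and can be replaced by one outside that span. We may also subtract earlier directions and rescale. So we assume that $\norm{u_i}_*=1$ and that $u_i$ has $\norm\cdot_*$-distance $1$ from the span of its predecessors.

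Let $U_i=[u_1,\dots,u_i]$, which is a function of $y_1,\dots,y_{i-1}$. For $c\in\R^i$ we have $|c_i|\le\norm{U_ic}_*$. Removing the last term at most doubles the norm, so induction gives
\begin{equation}\label{eq:cond}
\norm c_2\le\norm c_1\le2^k\norm{U_ic}_*.
\end{equation}
Given $w$ and the earlier measurements, $y_i$ has the same Gaussian conditional law as if the realized directions had been fixed in advance. Hence the density $\phi_{w,i}$ of $(y_1,\dots,y_i)$ at a point $y$ equals the centered Gaussian density with covariance $U_i^\top\mathrm{diag}(w)^2U_i$, where $U_i=U_i(y)$. Since $w_l\ge1/d$, \eqref{eq:cond} implies
\begin{equation}\label{eq:crude}
\phi_{w,i}\le(2^kd)^k.
\end{equation}

\smallskip\noindent\textbf{Step II: Good scales.}
Let $L=C_k\ln d$ with $C_k$ large, and let $\kappa=2^{-k-1}/L$. Call $w$ \emph{good} for $U_i$ if $\norm{w\circ U_ic}_2\ge\kappa\norm c_2$ for all $c$.

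For fixed $u$ with $\norm u_*=1$,
\[
\Prob\bigl(\norm{w\circ u}_2<1/L\bigr)\le\Prob\bigl(w_l^{-q}>L|u_l|^q\ \text{for all }l\bigr)
\le\exp\Bigl(-\frac1d\sum_l\lfloor L|u_l|^q\rfloor\Bigr)\le e^{1-L}.
\]
This holds under each $\mathsf P_j$, since setting $w_j=1$ can only increase $w$. The map $c\mapsto w\circ U_ic$ is $kd$-Lipschitz. Apply the bound and \eqref{eq:cond} on a net of the unit sphere with mesh $\kappa/(kd)$. For fixed $U_i$, this shows that $w$ fails to be good with probability at most $e^{1-L}(3kd/\kappa)^k$.

Put $P=\Lambda^{1/(q\Phi_m)}$. Set $S_i=P$ in the parallel model and $S_i=P^{\Phi_i}$ in the sequential model. In both models, $1\le S_i\le d$ and, by \eqref{eq:Phi},
\begin{equation}\label{eq:prod}
\prod_{l<i}S_l=P^{q(\Phi_{i+1}-1)}\qquad(i\in[k]).
\end{equation}
Let $\mathcal B_i=\prod_{l\le i}[-S_l,S_l]$. The directions depend on $w$ through $y$, but we can integrate over $w$ with $y$ fixed. By \eqref{eq:crude}, for $C_k$ large,
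\begin{equation}\label{eq:bad}
\Prob\bigl((y_1,\dots,y_i)\in\mathcal B_i,\ w\text{ not good for }U_i\bigr)\le(2d)^k(2^kd)^ke^{1-L}(3kd/\kappa)^k\le1/d.
\end{equation}

\smallskip\noindent\textbf{Step III: The dominating measure.}
Suppose that $w$ is good for $U_i(y)$, and let $\varsigma^2$ be the largest eigenvalue of the covariance. All eigenvalues are at least $\kappa^2$, so
\[
\phi_{w,i}(y)\le\kappa^{1-i}\varsigma^{-1}e^{-\norm y_2^2/(2\varsigma^2)}\le\kappa^{-k}\min\{1,1/|y_i|\}=:\bar\phi_i(y).
\]
The factor $1/|y_i|$ expresses the measurement that is lost to the unknown magnitude. By \eqref{eq:prod},
\begin{equation}\label{eq:mass}
\int_{\mathcal B_i}\bar\phi_i\lesssim P^{q(\Phi_{i+1}-1)}.
\end{equation}
Let $E_i$ be the event that $(y_1,\dots,y_i)\in\mathcal B_i$ and $w$ is good for $U_i$, and let $E_0$ be the whole space. Take $\mu=\bar\phi_k\one_{\mathcal B_k}\ud y$, and let $H_j$ be the law of $y$ under $\mathsf P_j$ restricted to $E_k^c$. Then $O_j\le\mu+H_j$, and $|\mu|\lesssim\Lambda^{1-1/\Phi_m}$ by \eqref{eq:mass}.

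\smallskip\noindent\textbf{Step IV: The exceptional mass.}
Now let $j$ be uniform on $[d]$, so that $\E w_l^q\le(2+\ln d)/d$ for every $l$. We must show that $\Prob(E_k^c)\lesssim P^{-q}$.

Let $\Pi$ be the orthogonal projection onto the span of the vectors $w\circ u_i$. Orthonormalizing these vectors in the order of measurement shows that $\norm{\Pi z}_2^2$ is chi-squared with $k$ degrees of freedom. Hence, outside an event of probability at most $1/d$,
\begin{equation}\label{eq:proj}
|y_i|\le\norm{w\circ u_i}_2\norm{\Pi z}_2\le L\norm{w\circ u_i}_q\qquad\text{for all }i.
\end{equation}

If $u_{i+1}$ does not depend on the measurements, then $\E\norm{w\circ u_{i+1}}_q^q\le2+\ln d$. This covers $i=0$ and the whole parallel model. In the sequential model, for $1\le i<k$,
\[
\E\bigl[\norm{w\circ u_{i+1}}_q^q\one_{E_i}\bigr]
\le\int_{\mathcal B_i}\bar\phi_i(y)\sum_l|u_{i+1}(y)_l|^q\,\E w_l^q\ud y
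\lesssim P^{q(\Phi_{i+1}-1)}.
\]
In every case the expectation on $E_i$ is $\lesssim S_{i+1}^qP^{-q}$. Markov's inequality gives
\begin{equation}\label{eq:escape}
\Prob\bigl(E_i,\ L\norm{w\circ u_{i+1}}_q>S_{i+1}\bigr)\lesssim P^{-q}.
\end{equation}
If $E_i$ holds and $E_{i+1}$ fails, then either $|y_{i+1}|>S_{i+1}$ or the event in \eqref{eq:bad} occurs at index $i+1$. Summing \eqref{eq:bad} and \eqref{eq:escape} over $i$, and adding the failure probability of \eqref{eq:proj}, gives $\Prob(E_k^c)\lesssim P^{-q}+1/d\lesssim\Lambda^{-1/\Phi_m}$. \hfill$\square$

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We fix the public coins and order the $n$ losses by round. The reduction to an information bound follows the interactive Assouad method of \cite{acmt,acst}.

\smallskip\noindent\textbf{Step I: Reduction.}
Let $\sigma$ be uniform on $\{\pm1\}^d$, let $\sigma^j$ be $\sigma$ with its $j$th sign reversed, and let $\mathbb P_\sigma$ be the law of the transcript. We claim that
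\begin{equation}\label{eq:assouad}
\sum_j\KL(\mathbb P_\sigma\|\mathbb P_{\sigma^j})\le d/4\ \text{ for all }\sigma
\quad\Longrightarrow\quad \E\inner\sigma{\hat x}\le R\sqrt d/2.
\end{equation}
Condition on the signs other than $\sigma_j$, and let $p_\pm$ be the two densities of the transcript. The second moment of the posterior mean of $\sigma_j$ is
\[
\int\frac{(p_+-p_-)^2}{2(p_++p_-)}\le\int(\sqrt{p_+}-\sqrt{p_-})^2,
\]
which is at most the divergence in either direction. Removing the conditioning can only decrease this moment. So the posterior mean of $\sigma$ has expected squared norm at most $d/4$, and Cauchy--Schwarz proves \eqref{eq:assouad}. For comparison, the point $R\sigma/\sqrt d\in\X$ has inner product $R\sqrt d$ with $\sigma$.

\smallskip\noindent\textbf{Step II: The sparse instance.}
For $0<\alpha\le1/2$, draw $\iota=(J,\chi)\in[d]\times\{\pm1\}$ with probability $(1+\alpha\sigma_J\chi)/(2d)$. Put $A_0=2(2+\ln d)$. Draw $Y$ from $\mathsf P_J$ conditioned on $\norm Y_q\le A_0$ and $\operatorname{sign}Y_J=\chi$. The first event has probability at least $1/2$ by Markov's inequality, and it is invariant under sign changes. Hence the conditional law is at most $4\mathsf P_J$.

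With $v=-Y/A_0$ and an independent $b$ uniform on $[-R,R]$, define
\[
f(x)=\tfrac12\max\{b+\inner vx,\ 2\norm x_p-4R\}\in\mathcal L_p.
\]
The first term attains the maximum on $\X$, and the second attains it whenever $\norm x_p\ge5R$. On $\X$, therefore,
\[
F(x)=-\frac{c_1\alpha}{2A_0d}\inner\sigma x,
\]
where $c_1$ is the conditional mean of $|Y_J|$. We have $c_1\ge1/8$, because $\Prob(|z_J|\le1/4)\le1/5$.

\smallskip\noindent\textbf{Step III: Information in one release.}
Fix the earlier releases. Let $Q_\iota$ be the law of the next release given $\iota$, and let $\bar Q$ be the average of these $2d$ laws. Choose densities $q_\iota=\mathrm dQ_\iota/\mathrm d\bar Q$ whose average is $1$ everywhere, so that $q_\iota\le2d$. Define
\[
\mathcal I=\frac1{2d}\sum_\iota\int(q_\iota-1)^2\ud\bar Q,
\qquad V_1=\frac{d\,\Lambda^{1/\Phi_m-1}}{\min\{1,\epsilon^2\}}.
\]
We show that $\mathcal I\lesssim d/V_1$. Privacy is preserved by mixing over losses, so
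\[
\int(q_\iota-e^\epsilon)_+\ud\bar Q\le\delta,\qquad\int(e^{-\epsilon}-q_\iota)_+\ud\bar Q\le\delta.
\]
For $\epsilon\le1$, this gives $\mathcal I\le2(e^\epsilon-1)^2+(4d+2)\delta\le C\epsilon^2$, as required.

Now let $\epsilon>1$. A query with $\norm x_p>5R$ has a known answer, so it can be simulated while querying $0$ instead. We may thus assume that the queries $x_0,\dots,x_k$ have norm at most $5R$. Their values are determined by $y_0=b+\inner v{x_0}$ and the $k$ linear measurements $\inner v{x_i-x_0}$.

Given $v$ and the secret coins, the law of $y_0$ is at most $6$ times the uniform law on $[-6R,6R]$. Replace $y_0$ by an independent variable with that uniform law, which we regard as one more coin, and replace the law of $Y$ by $\mathsf P_J$. This shows that $Q_{(j,\chi)}\le24\,O_j$ for a procedure covered by Lemma~\ref{lem:info}.

We can therefore write $Q_\iota=Q'_\iota+Q''_\iota$ with $0\le Q'_\iota\le24\mu$ and $0\le Q''_\iota\le24H_j$. Since the $q_\iota$ average to $1$,
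\[
\frac1{2d}\sum_\iota\int q_\iota\ud Q'_\iota\le24|\mu|.
\]
Also $q_\iota\le2\Lambda+(q_\iota-e^\epsilon)_+$ and $Q''_\iota\le2d\bar Q$, so
\[
\int q_\iota\ud Q''_\iota\le48\Lambda|H_j|+2d\delta.
\]
Adding these bounds and applying Lemma~\ref{lem:info} gives $\mathcal I+1\lesssim\Lambda^{1-1/\Phi_m}=d/V_1$.

\smallskip\noindent\textbf{Step IV: The bound for the sparse instance.}
Let $\bar{\mathcal I}$ be an upper bound on $\mathcal I$ over all histories, with $d/V_1\le\bar{\mathcal I}\lesssim d/V_1$. Under any $\sigma$, the next release has density at least $1/2$ with respect to $\bar Q$. Reversing $\sigma_j$ changes that density by $\pm(\alpha/d)(q_{(j,+)}-q_{(j,-)})$. Bounding each conditional divergence by the chi-squared divergence and using the chain rule, we get
\[
\sum_j\KL(\mathbb P_\sigma\|\mathbb P_{\sigma^j})\le8n\alpha^2\bar{\mathcal I}/d.
\]
Take $\alpha=d/\sqrt{32n\bar{\mathcal I}}$, which is at most $1/2$ because $n\ge dV_1$. By \eqref{eq:assouad}, the error averaged over $\sigma$ is at least
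\[
\frac{c_1\alpha R}{4A_0\sqrt d}\gtrsim R\sqrt{V_1/n}.
\]
If $\epsilon\le1$, then $V\le eV_1$ and the proof is complete. Otherwise $V=\max\{V_1,d^{2/p}\}$, and the second term remains.

\smallskip\noindent\textbf{Step V: The dense instance.}
This step uses Gaussian linear losses, as in \cite{djww}. Put
\[
t=\sqrt d+\sqrt{2\ln(8n)},\qquad\varsigma=\frac{d^{1/2-1/q}}{2t},\qquad\alpha=\varsigma\sqrt{\frac d{8nm}}\le\varsigma.
\]
Let $f(x)=\inner vx$, where $v=-\alpha\sigma+\varsigma z\one\{\norm z_2\le t\}$ and $z\sim\mathcal N(0,I_d)$. Then $\norm v_q\le d^{1/q-1/2}\norm v_2\le1$ and $F(x)=-\alpha\inner\sigma x$.

First omit the truncation, and reveal all queries and values. We may orthonormalize the queries to each loss in the order in which they are made. A unit query $u$ then contributes $2\alpha^2u_j^2/\varsigma^2$ to the $j$th divergence. The sum of the divergences is at most $2nm\alpha^2/\varsigma^2=d/4$, so \eqref{eq:assouad} applies.

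By Gaussian concentration, the truncation affects some loss with probability at most $1/8$. Restoring it changes $\E\inner\sigma{\hat x}$ by at most $R\sqrt d/4$. The average error is therefore at least $\alpha R\sqrt d/4\gtrsim Rd^{1/p}/\sqrt n$.

For each instance, averaging over the public coins shows that some fixed $\sigma$ attains the bound. The regret statement follows because the average decision has error at most $\E\mathcal R_T(j)/n$. \hfill$\square$

\end{document}
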